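# Structured Estimation with Tractable Atomic Norms: General Lower Bounds and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity and the error bounds of norm-regularized estimators are governed by a few geometric measures of the norm. For structures such as low-rank tensors the natural atomic norm is intractable, and its known tractable substitutes have much larger measures. We show that such a loss is unavoidable for every norm that can be written as a small semidefinite program. If the program has size $m$, our lower bounds need only one number: the moment of order $\log m$ of the inner product of two random atoms. No complexity assumption is used, and the program need not belong to any hierarchy. For every atomic set, we also characterize the smallest Gaussian width of a semidefinite relaxation, up to a factor $1+\epsilon$ and a quasi-polynomial change in size. Up to logarithms, norms of polynomial size need $rd^{t/2}$ samples for tensors of order $t$, side $d$ and rank $r$, and $r\min\{d,s^2\}$ samples for sums of $r$ rank-one matrices with $s$-sparse factors. The first rate is tight for even $t$, and the second is tight.

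## 1 Introduction

Many problems in statistics and signal processing ask for a structured parameter $\theta^*\in\mathbb R^p$ to be estimated from $n\ll p$ observations $y=X\theta^*+\omega$. The usual approach encodes the structure in a norm $R$ and solves a Lasso-type or Dantzig-type program. In the noiseless limit both become

$$\min_\theta R(\theta)\quad\text{s.t.}\quad X\theta=X\theta^*. \tag{1}$$

If $\theta^*$ is a sum of a few elements of a set $\mathcal A$ of atoms, the natural choice is the atomic norm, whose unit ball is $\mathrm{conv}(\mathcal A)$ [6].

For a standard Gaussian design, the analysis rests on three *geometric measures*. Write $w(K)=\mathbb E\sup_{b\in K}\langle g,b\rangle$ for the Gaussian width, where $g\sim N(0,I_p)$. Let $\Omega_R$ be the unit ball of $R$, and put

$$\mathcal T_R(\theta^*)=\mathrm{cone}\{v:R(\theta^*+v)\le R(\theta^*)\},\qquad \mathcal C_R(\theta^*)=\mathcal T_R(\theta^*)\cap\mathbb S^{p-1}.$$

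The measures are $w(\Omega_R)$, $w(\mathcal C_R(\theta^*))$, and the restricted norm compatibility $\Psi_R(\theta^*)=\sup_{v\in\mathcal C_R(\theta^*)}R(v)$. The sample complexity is of order $w^2(\mathcal C_R(\theta^*))$, and the standard error bound is of order $\Psi_R(\theta^*)w(\Omega_R)/\sqrt n$.

Chen and Banerjee [7] bounded these measures from simple information when $R$ is invariant under sign changes. Their examples, the $L_1$, OWL and $k$-support norms, are all tractable. For other structures the atomic norm is hard to compute and must be replaced. The question is then how small the measures can be for *any* norm that we can optimize. This tradeoff was raised in [5, 6], which compute it for particular relaxations.

Existing lower bounds cover restricted families. Combinations of the $L_1$ and nuclear norms are suboptimal for sparse low-rank matrices [19], and sums of nuclear norms are suboptimal for tensors [18]. There are lower bounds for the sum-of-squares hierarchy [2, 13, 20], and for arbitrary linear programs [4, 10, 14]. For arbitrary semidefinite programs, Lee, Raghavendra and Steurer [16] proved stretched-exponential bounds for exact descriptions of certain polytopes. They also proved quasi-polynomial bounds for the worst-case approximation of constraint satisfaction problems. Those results do not control Gaussian widths, which are average-case quantities.

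In this paper we treat every norm whose unit ball has a semidefinite description of size $m$. For a distribution $\mu$ on unit vectors, define

$$N_q(\mu)=\big(\mathbb E|\langle a,a'\rangle|^q\big)^{-1/q},\qquad a,a'\sim\mu\text{ independent}. \tag{2}$$

Let $N=N_q(\mu)$ with $q$ of order $\log m$, and suppose $N$ exceeds an absolute constant. We prove that a typical sum $\theta^*$ of $r\le N$ random atoms satisfies

$$\Psi_R(\theta^*)\,w(\Omega_R)\ \ge\ w(\mathcal C_R(\theta^*))\ \ge\ c\sqrt{rN}.$$

We also show that one explicit hierarchy, built from sums of squares in the *Gaussian vector*, matches the width of every semidefinite relaxation of every atomic set.

The key step is that a slightly smoothed dual certificate is exponentially close to a sum of squares of low degree. Approximating semidefinite factors by low-degree squares is the strategy of [16], where the degree is polynomial in the inverse accuracy. Averaging over noise to extract low-degree matrix polynomials appears in [13], and the moments in (2) come from the low-degree method [15]. The new ingredient is the recursion in Lemma 3, which makes the degree polylogarithmic in the inverse accuracy.

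Section 2 collects background. Section 3 proves the general lower bounds, and Section 4 gives the two-sided characterization. Section 5 treats tensors and sparse low-rank matrices, and Section 6 concludes. Three lemmas are proved in the supplementary material.

## 2 Background

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\mathbb B$ is the Euclidean unit ball. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The norm $R$ is chosen independently of $X$ and $\theta^*$.

A large spherical cap forces recovery to fail, by [1, Section 7 and Proposition 10.2].

**Lemma 1** *Let $X$ have i.i.d. standard Gaussian entries, and let $w=w(\mathcal C_R(\theta^*))>0$. If $n\le w^2/2$, then with probability at least $1-4e^{-cw^2}$ the vector $\theta^*$ is not the unique solution of (1).*

A convex set has *size* at most $m$ if it is an affine image of the intersection of the $m\times m$ positive semidefinite cone with an affine subspace. The size of a norm is that of its unit ball. The coefficients of the description are arbitrary real numbers.

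The $L_1$, OWL, $k$-support and nuclear norms have polynomial size. So do norms obtained from polynomially many of them by linear maps, sums, maxima and infimal convolutions, and so does each fixed level of the sum-of-squares hierarchy. Sizes add under intersection.

We use size only through the following form of the factorization theorem [11, 12], with a rescaling in the spirit of [3].

**Lemma 2** *Let $K$ have size at most $m$. Let $\pi$ be a distribution with full support on a finite set $\mathcal A\subset K$, and let $\bar a$ be its mean. There are $M\le m+1$ and $M\times M$ matrices $Y_a\succeq0$ with $\mathbb E_\pi Y_a=I$ such that the following holds. Every affine function $f$ that is nonnegative on $K$ has a certificate $Z_f\succeq0$, Borel measurable in $f$, with*

$$f(a)=\mathrm{tr}(Z_fY_a)\quad(a\in\mathcal A),\qquad \mathrm{tr}\,Z_f=f(\bar a).$$

*For a suitable choice of $\pi$, possibly without full support, the same holds and in addition $\mathrm{tr}\,Y_a\le M$ for all $a\in\mathcal A$.*

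We also need standard facts about Hermite expansions. Let $F$ take values in a Euclidean space, with $\|F\|_{L^2}^2=\mathbb E\|F(g)\|^2<\infty$. Expand

$$\mathbb E F(g+x)=\sum_{\ell\ge0}F_{[\ell]}(x),$$

where $F_{[\ell]}$ is homogeneous of degree $\ell$. We identify a homogeneous polynomial with its symmetric coefficient tensor. The noise operator $U_\rho F(x)=\mathbb EF(\rho x+\sqrt{1-\rho^2}\,g)$ is an $L^2$ contraction, and $U_\rho U_{\rho'}=U_{\rho\rho'}$. Moreover,

$$\|F\|_{L^2}^2=\sum_\ell \ell!\,\|F_{[\ell]}\|^2,\qquad (U_\rho F)_{[\ell]}=\rho^\ell F_{[\ell]},\qquad \sum_\ell\|F_{[\ell]}\|\le\sqrt e\,\|F\|_{L^2}. \tag{3}$$

The last inequality follows from the first identity by Cauchy–Schwarz.

## 3 General Analysis for Tractable Norms

We first study the certificates of Lemma 2 as functions of the Gaussian vector, and then bound the geometric measures.

### 3.1 Smoothed certificates and sums of squares

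**Lemma 3** *Let $Z$ be a measurable function from $\mathbb R^p$ to the symmetric $M\times M$ matrices, with $0\preceq Z\preceq I$. For $0<\rho<1$ define*

$$Z_0=Z,\qquad W_j=U_\rho Z_j,\qquad Z_{j+1}=4(W_j-W_j^2).$$

*Then $0\preceq Z_j,W_j\preceq I$ for all $j$, and for every integer $J\ge1$,*

$$U_{\rho^J}Z=\sum_{j=0}^{J-1}4^{-j}\,U_{\rho^{J-1-j}}(W_j^2)+4^{-J}Z_J. \tag{4}$$

*Proof:* Averaging preserves the order interval $[0,I]$. So does $W\mapsto4(W-W^2)$, because $4u(1-u)$ maps $[0,1]$ into itself. By definition $U_\rho Z_j=W_j^2+Z_{j+1}/4$, and iterating gives (4). ∎

Without smoothing, each step would double the degree. With it, every $W_j$ is a smoothed bounded function, however large $j$ is, and so it can be truncated. The next lemma results from truncating Taylor series.

**Lemma 4** *Let $Z$ be as in Lemma 3 and let $J\ge1$ be an integer. There are $\kappa\in[0.6,1]$ and a matrix polynomial $S=\sum_{\ell\le48J}S_\ell$, with $S_\ell$ homogeneous of degree $\ell$, such that $S(x)\succeq0$ for all $x\in\mathbb R^p$ and*

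$$\sum_{\ell\le48J}\|S_\ell-\kappa^\ell Z_{[\ell]}\|\le3M\,4^{-J}.$$

### 3.2 Gaussian width of the unit norm ball

The following theorem applies to any unit ball that contains the atoms. It locates the width in a small Euclidean ball, which we need in Section 3.3.

**Theorem 5** *Let $K\subset\mathbb R^p$ have size at most $m$, and put $q=70\log(16m)$. Let $\mu$ be a finitely supported distribution on $K\cap\mathbb S^{p-1}$, and suppose $1000\le N\le N_q(\mu)$. Then*

$$w(K)\ \ge\ w\big(K\cap 2N^{-1/2}\mathbb B\big)\ \ge\ \frac{\sqrt N}{60}.$$

*Proof:* Let $\bar a\in K$ be the mean of $\mu$, so that $\|\bar a\|^2=\mathbb E\langle a,a'\rangle\le1/N$. Put $H=\sqrt N/8$ and

$$\mathcal Z=\{z:\langle z,b-\bar a\rangle\le H\ \text{ for all }b\in K\}.$$

Write the Euclidean projection of $g$ onto $\mathcal Z$ as $g-\xi(g)$, and let $\Delta=\|\xi\|_{L^2}$. The main task is to show that $\Delta\ge N/27$.

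Apply Lemma 2 with $\pi=\mu$. It gives matrices $Z(g)\succeq0$ of trace one such that, for every $a$ in the support of $\mu$,

$$\mathrm{tr}(Z(g)Y_a)=1-H^{-1}\langle g-\xi(g),\,a-\bar a\rangle. \tag{5}$$

In particular $Z\preceq I$. Take $S$ and $\kappa$ from Lemma 4 with $J=\lceil\log_2(4M)\rceil$. Since $M\le2m$, we have $48J+1\le q$.

By Markov's inequality, $\mathrm{tr}\,Y_a\le2M$ with probability at least $1/2$. Let $\tilde{\mathbb E}$ denote expectation conditional on this event. Let $\psi$ be any vector-valued function with $\|\psi(a)\|\le1$ on the event. For every integer $0\le\ell\le q$,

$$\big\|\tilde{\mathbb E}[\psi(a)\otimes a^{\otimes\ell}]\big\|^2=\tilde{\mathbb E}\big[\langle\psi(a),\psi(a')\rangle\langle a,a'\rangle^\ell\big]\le4N^{-\ell}. \tag{6}$$

Now evaluate $S$ at $x=\sqrt N a$ and pair it with $Y_a$. Both matrices are positive semidefinite. Lemma 4 and (6), with $\psi(a)=Y_a/(2M)$, give

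$$0\le\tilde{\mathbb E}\,\mathrm{tr}\big(S(\sqrt Na)Y_a\big)\le\sum_{\ell\le48J}\kappa^\ell\,\tilde{\mathbb E}\,\mathrm{tr}\big(Z_{[\ell]}(\sqrt Na)Y_a\big)+12M^24^{-J}. \tag{7}$$

The last term is at most one. To compute the sum, replace $g$ by $g+x$ in (5), take expectations, and compare homogeneous parts. The sum equals

$$1-\frac{\kappa\sqrt N}{H}\,\tilde{\mathbb E}\langle a,a-\bar a\rangle+\frac1H\sum_{\ell\le48J}\kappa^\ell N^{\ell/2}\Big\langle\xi_{[\ell]},\ \tilde{\mathbb E}\big[(a-\bar a)\otimes a^{\otimes\ell}\big]\Big\rangle. \tag{8}$$

Since $\kappa(1-N^{-1/2})\ge1/2$, the second term is at most $-4$. By (6) and $\|\bar a\|\le N^{-1/2}$, the expected tensor in the third term has norm at most $4N^{-(\ell+1)/2}$. By (3), the third term is therefore at most $32\sqrt e\,\Delta/N$. Thus (7) gives

$$0\le2-4+32\sqrt e\,\Delta/N,$$

and $\Delta\ge N/27$.

It remains to turn this into a width. The function $\|\xi(g)\|=\mathrm{dist}(g,\mathcal Z)$ is 1-Lipschitz, so its variance is at most one. As $N\ge1000$, Chebyshev's inequality gives $\|\xi(g)\|\ge N/30$ with probability at least $1/2$.

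On this event put $u=\xi(g)/\|\xi(g)\|$. Let $K'$ be the closure of $K-\bar a$, and let $\gamma$ be its gauge. The projection property and the bipolar theorem give

$$\langle g,u\rangle=\|\xi(g)\|+\sup_{z\in\mathcal Z}\langle z,u\rangle=\|\xi(g)\|+H\gamma(u).$$

Hence $v=u/\max\{\gamma(u),\sqrt N\}$ lies in $K'\cap N^{-1/2}\mathbb B$, and

$$\langle g,v\rangle\ge\min\{H,\ \|\xi(g)\|/\sqrt N\}\ge\sqrt N/30.$$

Off the event take $v=0$. This shows $w(K'\cap N^{-1/2}\mathbb B)\ge\sqrt N/60$. Since $0\in K-\bar a$, removing the closure does not change this width. Translating by $\bar a$ finishes the proof. ∎

The quantity $N_q$ is multiplicative under tensor products of independent atoms, which makes it easy to compute.

**Example 1.1 (rank-one tensors):** Let $a=x_1\otimes\cdots\otimes x_t$, with the $x_i$ independent and uniform on $\{\pm d^{-1/2}\}^d$. Khintchine's inequality gives $\|\langle x_i,x_i'\rangle\|_{L^q}\le\sqrt{q/d}$. Therefore

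$$N_q(\mu)\ge(d/q)^{t/2}.$$

**Example 1.2 (sparse rank-one matrices):** Let $a=xy^T$, with $x,y\in\mathbb R^d$ independent and uniform among vectors having exactly $s$ nonzero entries, each $\pm s^{-1/2}$. Then $s\langle x,x'\rangle$ is a sum of $B$ independent signs, where $B$ is hypergeometric with mean $s^2/d$. Khintchine's inequality and the Chernoff bound give

$$\|s\langle x,x'\rangle\|_{L^q}^2\le q\|B\|_{L^{q/2}}\le Cq(s^2/d+q).$$

Therefore $N_q(\mu)\ge c\min\{d/q,\ s^2/q^2\}$.

### 3.3 Gaussian width of the spherical cap and restricted norm compatibility

We now drop every assumed relation between the norm and the atoms. Each atom of the signal contributes its own copy of Theorem 5.

**Theorem 6** *Let $R$ be any norm of size at most $m$, and put $q=70\log(16m)$. Let $\mu$ be a finitely supported distribution on $\mathbb S^{p-1}$, and suppose $C\le N\le N_q(\mu)$. Let $\theta^*=a_1+\dots+a_r$, with the $a_i$ drawn independently from $\mu$. With probability at least $0.9$,*

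$$\Psi_R(\theta^*)\,w(\Omega_R)\ \ge\ w(\mathcal C_R(\theta^*))\ \ge\ c\sqrt{N\min\{r,N\}}.$$

*Proof:* The first inequality holds because $\mathcal C_R(\theta^*)\subset\Psi_R(\theta^*)\Omega_R$. For the second, define

$$K_i=\{b:R(\theta^*-a_i+b)\le R(\theta^*)\},\qquad \mathcal I=\{i:\mu(K_i)\ge1/40\}.$$

Each $K_i$ is an affine image of $\Omega_R$, so it has size at most $m$.

Condition on all atoms except $a_i$. Then $\mu(K_i)$ is the distribution function of $R(\theta^*)$ evaluated at $R(\theta^*)$ itself. Hence $\mathbb P(i\notin\mathcal I)\le1/40$. Also $\mathbb E|\langle a_i,a_j\rangle|\le1/N$ for $i\ne j$. Two applications of Markov's inequality show that, with probability at least $0.9$,

$$|\mathcal I|\ge r/2,\qquad\sum_{i\ne j}|\langle a_i,a_j\rangle|\le20r^2/N.$$

Fix such an outcome. For $i\in\mathcal I$, conditioning $\mu$ on $K_i$ decreases $N_q$ by a factor of at most $40^{2/q}\le2$. By Theorem 5, the set $L_i=K_i\cap3N^{-1/2}\mathbb B$ has width at least $c\sqrt N$.

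Every $L_i-a_i$ lies in the convex cone $\mathcal T_R(\theta^*)$, and therefore so does the Minkowski sum $V=\sum_{i\in\mathcal I}(L_i-a_i)$. Width is additive and translation invariant, so

$$w(V)\ge cr\sqrt N,\qquad\sup_{v\in V}\|v\|\le\frac{3r}{\sqrt N}+\sqrt{r+\frac{20r^2}N}.$$

Dividing gives $w(\mathcal T_R(\theta^*)\cap\mathbb B)\ge c\sqrt{N\min\{r,N\}}$.

Finally, the supremum of $\langle g,\cdot\rangle$ over $\mathcal T_R(\theta^*)\cap\mathbb B$ is the positive part of its supremum over $\mathcal C_R(\theta^*)$. The negative part has mean at most one, which is absorbed because $N\ge C$. ∎

**Remark:** The bound on $w(\mathcal C_R(\theta^*))$ uses only that the sublevel sets of $R$ have size at most $m$. It therefore also covers convex regularizers that are not norms.

## 4 Tightness of the General Bounds

Section 5 shows that Theorem 6 is tight up to logarithms in the main examples. A single moment cannot be tight for all atomic sets, however. For atoms spread uniformly over the sphere, $N_q(\mu)\le\sqrt p$, while the squared width is about $p$. We now give a quantity that is always tight.

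For a nonempty bounded set $\mathcal A\subset\mathbb R^p$, define

$$w^{\rm sdp}_m(\mathcal A)=\inf\{w(K):K\supset\mathcal A,\ K\text{ has size at most }m\},$$

$$w^{\rm sos}_D(\mathcal A)=\inf\{\mathbb Eh(g):\deg h\le D,\ \ h(z)-\langle z,a\rangle\text{ is a sum of squares in }z\text{ for all }a\in\mathcal A\}.$$

The second definition involves only the Gaussian moments of order at most $D$. Unlike the usual hierarchy, it does not require equations that describe $\mathcal A$. To compare the two, we need a version of Lemma 4 that uses very little noise.

**Lemma 7** *Let $Z$ be as in Lemma 3, let $0<\epsilon\le1/2$, and let $J\ge\log(1/\epsilon)$ be an integer. There are $\kappa\in[1-\epsilon,1]$ and a symmetric matrix polynomial $S$ of degree at most $C\epsilon^{-3/2}J^{5/2}$ such that $\mathrm{tr}(SY)$ is a sum of squares for every $Y\succeq0$, and*

$$\|U_\kappa Z-S\|_{L^2}\le5M^24^{-J}.$$

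**Theorem 8** *Let $0<\epsilon\le1/2$, and let $D\ge C\epsilon^{-3/2}\log^{5/2}(m/\epsilon)$ be an integer. For every nonempty bounded $\mathcal A\subset\mathbb R^p$,*

$$w^{\rm sdp}_{(p+1)^D}(\mathcal A)\ \le\ w^{\rm sos}_D(\mathcal A)\ \le\ (1+\epsilon)\,w^{\rm sdp}_m(\mathcal A).$$

*Proof:* For a feasible $h$, let $K_h$ be the set of $b$ such that $h-\langle\cdot,b\rangle$ is a sum of squares. This set contains $\mathcal A$, and the Gram matrix representation shows that its size is at most $(p+1)^D$. Its support function is at most $h$, so $w(K_h)\le\mathbb Eh(g)$. This proves the first inequality.

For the second, fix $K\supset\mathcal A$ of size at most $m$ and of finite width. If $w(K)=0$, then $K$ is a point and a linear $h$ works. Otherwise scale so that $w(K)=1$.

We may assume that $\mathcal A$ is finite. Indeed, for each nonempty finite subset of $\mathcal A$, the feasible $h$ with $\mathbb Eh\le1+\epsilon$ form a closed set. That set is bounded, because $\mathbb E|h(g)-\langle g,a\rangle|=\mathbb Eh(g)$. The general case then follows by compactness.

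Use the last part of Lemma 2, so that $\|Y_a\|\le M$ for all $a$, and translate so that $\bar a=0$. Let $f(z)=\sup_{b\in K}\langle z,b\rangle\ge0$. We obtain $Z(z)\succeq0$ with

$$\mathrm{tr}(Z(z)Y_a)=f(z)-\langle z,a\rangle,\qquad\mathrm{tr}\,Z(z)=f(z). \tag{9}$$

For $b\in K$ we have $\|b\|/\sqrt{2\pi}=\mathbb E\langle g,b\rangle_+\le1$. So $f$ is $\sqrt{2\pi}$-Lipschitz with mean one, and Gaussian concentration gives

$$\|Z\mathbf 1_{f>J}\|_{L^2}\le\|f\mathbf 1_{f>J}\|_{L^2}\le C4^{-J}.$$

Apply Lemma 7 to $J^{-1}Z\mathbf 1_{f\le J}$ with $\epsilon/4$, and multiply the resulting polynomial by $J$. This yields $S$ with

$$\|U_\kappa Z-S\|_{L^2}\le\eta:=CJM^24^{-J}.$$

Choose $J$ of order $\log(m/\epsilon)$ so that $\eta M\le\epsilon/4$. Then $\deg S\le D/2$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto polynomials of degree at most $D/2$. Put $f_0=\Pi U_\kappa f$ and $E=S-\Pi U_\kappa Z$. Then $\mathbb Ef_0=1$ and $\|E\|_{L^2}\le\eta$. Applying $\Pi U_\kappa$ to (9) gives the polynomial identity

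$$f_0(z)-\kappa\langle z,a\rangle=\mathrm{tr}(S(z)Y_a)-\mathrm{tr}(E(z)Y_a).$$

Define

$$h=\frac1\kappa\Big(f_0+\frac M{2\eta}\|E\|^2+\frac{\eta M}2\Big).$$

This polynomial has degree at most $D$, and

$$\kappa\big(h(z)-\langle z,a\rangle\big)=\mathrm{tr}(S(z)Y_a)+\frac M{2\eta}\Big\|E(z)-\frac\eta MY_a\Big\|^2+\frac\eta{2M}\big(M^2-\|Y_a\|^2\big)$$

is a sum of squares. Finally,

$$\mathbb Eh(g)\le\frac{1+\eta M}{\kappa}\le\frac{1+\epsilon/4}{1-\epsilon/4}\le1+\epsilon.\qquad∎$$

One consequence concerns the sign-invariance assumed in [7]. If the atoms are sign-symmetric on every small set of coordinates, then tractable relaxations are as wide as the fully sign-invariant one. Call a subgroup $\Gamma\subset\{\pm1\}^p$ *$D$-wise uniform* if any $D$ coordinates of a uniform element are independent uniform signs. We write $\odot$ for the entrywise product.

**Corollary 9** *Let $\epsilon,m,D$ be as in Theorem 8. If a nonempty compact set $\mathcal A$ is invariant under a $D$-wise uniform group $\Gamma$, then*

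$$w^{\rm sdp}_m(\mathcal A)\ \ge\ \frac{w(\{\pm1\}^p\odot\mathcal A)}{1+\epsilon}.$$

*Proof:* Let $f$ be the support function of $\mathcal A$, and choose $\sigma(g)\in\{\pm1\}^p$ to maximize $f(\sigma\odot g)$. Draw $\gamma$ uniformly from $\Gamma$, independently of $g$, and put $g'=\gamma\odot\sigma(g)\odot g$.

Consider a monomial of degree at most $D$. If it has an odd exponent, its mean is zero under both $g$ and $g'$. Otherwise it takes the same value at both. Thus every feasible $h$ satisfies

$$\mathbb Eh(g)=\mathbb Eh(g')\ge\mathbb Ef(g')=w(\{\pm1\}^p\odot\mathcal A).$$

Now apply Theorem 8. ∎

**Example 2.1 (a nearly maximal gap):** Let $D=\lceil\log^3p\rceil$. Take a field of characteristic two with between $p$ and $2p$ elements. Evaluate all polynomials of degree less than $D$ at $p$ distinct points, and apply a nontrivial additive character. This gives a $D$-wise uniform group with $|\Gamma|\le(2p)^D$ and $\Gamma=-\Gamma$. Its convex hull is vertex-transitive, so its atomic norm recovers each element of $\Gamma$ from $O(\log|\Gamma|)=O(\log^4p)$ samples [6, Corollary 3.14].

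Now let $R$ be any norm of polynomial size, with $p$ large, and let $\theta^*$ maximize $R$ over $\Gamma$. The set $K=R(\theta^*)\Omega_R\cap[-1,1]^p$ contains $\Gamma$, so $w(K)\ge cp$ by Corollary 9. Since $K-\theta^*\subset\mathcal T_R(\theta^*)\cap2\sqrt p\,\mathbb B$, the norm $R$ needs $\Omega(p)$ samples.

**Example 2.2 (parity constraints):** For each constant $C_0$ there is $\alpha>0$ with the following property. For large $d$, one can choose $p=C_0d$ triples such that the group $\Gamma=\{(x_ix_jx_k)_{ijk}:x\in\{\pm1\}^d\}$ is $\lfloor\alpha d\rfloor$-wise uniform; this is the standard expansion property of random triples [22]. Then $w(\Gamma)\le p\sqrt{2/C_0}$. Yet by Corollary 9, every relaxation of size $\exp(c'd^{2/5})$ has width at least $\mathbb E\|g\|_1/(1+\epsilon)$, where $c'$ depends on $\epsilon$ and $C_0$. This is a stretched-exponential lower bound for approximating weighted Max-3XOR by semidefinite relaxations. The approximation bounds of [16] are quasi-polynomial.

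## 5 Application to Low-Rank Tensors and Sparse Low-Rank Matrices

We return to the two structures for which tractable norms were observed to fall short in [18, 19].

**Theorem 10** *Let $R$ be any norm of size at most $m$, and put $q=70\log(16m)$. Consider either of the following cases.*

*(i) $\theta^*$ is a sum of $r$ independent atoms from Example 1.1, and $N=(d/q)^{t/2}$.*

*(ii) $\theta^*$ is a sum of $r$ independent atoms from Example 1.2, and $N=c\min\{d/q,\ s^2/q^2\}$.*

*If $N\ge\max\{r,C\}$ and $n\le crN$, then (1) fails to recover $\theta^*$ with probability at least $0.8$ over $\theta^*$ and the Gaussian design.*

*Proof:* By the two examples and Theorem 6, $w(\mathcal C_R(\theta^*))\ge c\sqrt{rN}$ with probability at least $0.9$. Now apply Lemma 1. ∎

For fixed $t$, size $m$ polynomial in $d$, and $r\le N$, these bounds compare with known norms as follows, up to constants.

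| Structure | Parameters | Every norm of polynomial size needs | A known tractable norm achieves |
|---|---|---|---|
| Rank-$r$ tensors of even order $t$ | $rd$ | $r(d/\log d)^{t/2}$ | $rd^{t/2}$ |
| $r$ rank-one terms with $s$-sparse factors | $rs$ | $r\min\{d/\log d,\ s^2/\log^2d\}$ | $r\min\{d,\ s^2\log d\}$ |

The first upper bound uses the nuclear norm of the square unfolding [6, 18]. The second uses the better of the nuclear and $L_1$ norms [6, 7]. These simple choices are therefore optimal, up to logarithms, among all norms of polynomial size.

**Remark:** Any polynomial improvement requires stretched-exponential size. For $t\ge3$, recovering rank-one tensors from $O(d)$ samples forces $\log m=\Omega(d^{1-2/t})$. For $s\le\sqrt d$ and fixed $0<\alpha<1$, recovering the atoms of Example 1.2 from $s^{2-\alpha}$ samples forces $\log m=\Omega(s^{\alpha/2})$. The atomic norm of Richard, Obozinski and Vert [21] recovers these atoms from $O(s\log d)$ samples. So when $s$ is a fixed positive power of $d$ in this range, no small semidefinite program can match it.

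## 6 Conclusions

We proved lower bounds on the geometric measures of every norm with a small semidefinite description, using one moment of the overlap of two atoms. We also characterized the best Gaussian width available to such descriptions. Both results come from writing a smoothed certificate as a rapidly converging series of smoothed squares.

The results concern semidefinite descriptions chosen independently of the design, and do not rule out arbitrary algorithms. The two-sided characterization is for the width of the ball. For sample complexity we have matching upper bounds only in the applications, and we give none for tensors of odd order. The powers of $\log m$ are probably not optimal.

# Supplementary Material

## 1 Proof of Lemma 2

*Proof:* Write $K=\{A(Y):Y\in\mathcal L,\ Y\succeq0\}$, where $A$ is an affine map and $\mathcal L$ is an affine subspace. The range of a feasible matrix of maximal rank contains the range of every feasible matrix. After restricting to this range, we may assume that $\mathcal L$ contains a positive definite matrix.

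If $f\ge0$ on $K$, then the problem of minimizing $f(A(Y))$ is strictly feasible and has a finite value $c_f\ge0$. By Slater's theorem its dual is attained. So there is $Z'\succeq0$ with

$$f(A(Y))=c_f+\mathrm{tr}(Z'Y)\qquad\text{for all }Y\in\mathcal L.$$

Choose a feasible preimage $Y_a'$ of each $a\in\mathcal A$, and put $Y_a=Y_a'\oplus1$ and $Z_f=Z'\oplus c_f$. Compress all matrices to the range of $\sum_aY_a$, and let $M$ be its dimension.

Suppose $\bar Y=\mathbb E_\pi Y_a$ is invertible, as it is when $\pi$ has full support. Replace $Y_a$ by $\bar Y^{-1/2}Y_a\bar Y^{-1/2}$ and $Z_f$ by $\bar Y^{1/2}Z_f\bar Y^{1/2}$. Then $\mathbb E_\pi Y_a=I$, and averaging the identity $f(a)=\mathrm{tr}(Z_fY_a)$ gives $\mathrm{tr}\,Z_f=f(\bar a)$.

For the last claim, choose $\pi$ to maximize $\det\bar Y$. The derivative of $\log\det\bar Y$ towards $Y_a$ is then nonpositive, which says that $\mathrm{tr}(\bar Y^{-1}Y_a)\le M$.

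For measurability, take the certificate of least norm. It is the limit, as $i\to\infty$, of the unique minimizer over $Z\succeq0$ of

$$\|Z\|^2+i\sum_a\big(\mathrm{tr}(ZY_a)-f(a)\big)^2,$$

and that minimizer is continuous in $f$. ∎

## 2 Proof of Lemma 4

*Proof:* Apply Lemma 3 with $\rho^2=J/(J+1)$, and put $\kappa=\rho^J\ge e^{-1/2}>0.6$.

Fix $j$. The function $W_j=U_\rho Z_j$ has bounded derivatives of every order. Let $T_i(g)=\nabla^iW_j(g)/i!$ be its Taylor coefficients at $g$, and write $T_i(g;x)$ for the corresponding homogeneous polynomials in $x$. Differentiating the Hermite expansion gives

$$\mathbb E\|T_i(g)\|^2=\frac1{i!}\sum_\ell\binom\ell i\rho^{2\ell}\,\ell!\,\|(Z_j)_{[\ell]}\|^2\le\frac{MJ^i}{i!}. \tag{S.1}$$

Here we used $\|Z_j\|_{L^2}^2\le M$ and $\binom\ell i(1-\rho^2)^i\rho^{2(\ell-i)}\le1$, which implies $\binom\ell i\rho^{2\ell}\le J^i$.

Define

$$Q_j(x)=\mathbb E\Big[\Big(\sum_{i\le24J}T_i(g;x)\Big)^2\Big].$$

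This is a matrix polynomial of degree at most $48J$, and it is positive semidefinite at every $x$. Differentiating under the expectation shows that

$$(W_j^2)_{[\ell]}(x)=\sum_{i+i'=\ell}\mathbb E\big[T_i(g;x)T_{i'}(g;x)\big].$$

The part of $Q_j$ of degree $\ell$ is the same sum restricted to $i,i'\le24J$. The two therefore agree for $\ell\le24J$.

For larger $\ell$, they differ by at most $\ell+1$ terms. The Frobenius norm is submultiplicative, and symmetrizing a tensor does not increase its norm. By Cauchy–Schwarz and (S.1), each term has norm at most

$$\frac{MJ^{\ell/2}}{\sqrt{i!\,i'!}}\le\frac{M(2J)^{\ell/2}}{\sqrt{\ell!}}\le M\Big(\frac{2eJ}\ell\Big)^{\ell/2}\le M2^{-\ell}.$$

The total discrepancy is thus at most

$$M\sum_{\ell>24J}(\ell+1)2^{-\ell}=M(24J+3)2^{-24J}\le M4^{-J}.$$

Now put

$$S(x)=\sum_{j<J}4^{-j}Q_j(\rho^{J-1-j}x)\succeq0.$$

Comparing homogeneous parts in (4) and using (3), we get

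$$\sum_{\ell\le48J}\|S_\ell-\kappa^\ell Z_{[\ell]}\|\le\tfrac43M4^{-J}+4^{-J}\sqrt{eM}\le3M4^{-J}.\qquad∎$$

## 3 Proof of Lemma 7

*Proof:* Apply Lemma 3 with $\rho=1-\epsilon/J$, so that $\kappa=\rho^J\ge1-\epsilon$. Since the $W_j$ will be squared, we must approximate them in $L^4$. We use the conformal mapping method of [9, 17].

For complex $|z|<1$, let $U_z$ multiply the Hermite component of degree $\ell$ by $z^\ell$. Epperson's theorem [8] states that, in every dimension, $U_z$ is a contraction on Gaussian $L^4$ whenever $|1-z^2|\le2(1-|z|^2)$. This condition is equivalent to $\big|\arg\frac{1+z}{1-z}\big|\le\pi/3$.

Define a holomorphic map $\varphi$ from the unit disc into this region by

$$\frac{1+\varphi(\zeta)}{1-\varphi(\zeta)}=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2/3}.$$

Then $\varphi(0)=0$, and $\varphi(\tau)=\rho$ for a real $\tau\in(0,1)$ with $1-\tau\ge(\epsilon/2J)^{3/2}$.

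Let $f$ be a real function with $|f|\le1$, and expand $U_{\varphi(\zeta)}f=\sum_if_i\zeta^i$ in $L^2$. Because $\varphi(0)=0$ and $\varphi$ has real coefficients, $f_i$ is a real polynomial of degree at most $i$. Cauchy's formula and the contraction property give $\|f_i\|_{L^4}\le1$. Hence

$$\Big\|U_\rho f-\sum_{i\le L}f_i\tau^i\Big\|_{L^4}\le\frac{\tau^{L+1}}{1-\tau}\le4^{-J}$$

for some $L\le C\epsilon^{-3/2}J^{5/2}$, where we used $J\ge\log(1/\epsilon)$.

Apply this to each entry of $Z_j$. We obtain a symmetric matrix polynomial $P_j$ of degree at most $L$ such that $E_j=W_j-P_j$ satisfies $\|E_j\|_{L^4}\le M4^{-J}$. Since $0\preceq W_j\preceq I$,

$$\|W_j^2-P_j^2\|_{L^2}=\|W_jE_j+E_jW_j-E_j^2\|_{L^2}\le3M^24^{-J}.$$

Put

$$S=\sum_{j<J}4^{-j}U_{\rho^{J-1-j}}(P_j^2),$$

which has degree at most $2L$. By (4),

$$\|U_\kappa Z-S\|_{L^2}\le4M^24^{-J}+\sqrt M\,4^{-J}\le5M^24^{-J}.$$

For $Y\succeq0$, the polynomial $\mathrm{tr}(P_j^2Y)=\|P_jY^{1/2}\|^2$ is a sum of squares. The noise operator is an average of affine substitutions, so it preserves the closed convex cone of sums of squares of degree at most $2L$. Therefore $\mathrm{tr}(SY)$ is a sum of squares. ∎
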